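# Irreducible Bias in Welfare Estimation: Why the Sampling Model Matters

Claude

*Autonomous unpublished manuscript*

## Abstract

Given $m$ samples in $[0,1]$ from each of $g\ge2$ groups, the plug-in estimate of a welfare or malfare function that is 1-Lipschitz in the maximum norm has bias $O(\sqrt{\ln g/m})$. We ask how much of this bias any estimator can remove, with no limit on its variance or range.

In the worst case over monotonic 1-Lipschitz aggregators, the least bias has order $\min\{1,\ln g/m\}$ when groups are sampled independently, and order $1/m$ when the same total budget may be allocated freely. Under *joint sampling*, which allows arbitrary dependence between groups, it has order $\sqrt g/m$ for $m\ge g$. For $m\le g^{1-\eta}$, with any fixed $\eta>0$, no estimator improves the order of the plug-in bound under joint sampling.

The obstruction extends to unweighted power-means. For every $\eta>0$ there is a $C$ such that, if $m\ge C$, $g\ge m^C$ and $p\ge C\ln m$, the least bias for $p$-power-mean malfare under joint sampling is $\min\{1,p/m,\sqrt{\ln g/m}\}$ up to a factor $m^\eta$.

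**Keywords**

Malfare Estimation ♢ Bias Correction ♢ Joint Sampling ♢ Moment Matching ♢ Approximate Degree

## 1 Introduction

A social planner who averages estimates from many small studies reduces their variance, but retains their bias. Fairness objectives are usually nonlinear in the group means, so some bias is to be expected: even the larger of two normal means has no unbiased estimator [Blumenthal and Cohen, 1968]. Cousins [2022, theorem 3.5 and corollary 3.6] bounds the bias of plug-in welfare and malfare estimates by integrating tail bounds, which gives order $\sqrt{\ln g/m}$ in the worst case. The argument takes a union bound over groups. It therefore holds both for independent samples and in that paper's *joint sampling* model, where each sample carries arbitrarily dependent information about every group.

We study how far this bound can be improved by changing the estimator. With independent groups, the bound can be squared. With many dependent groups, it cannot be improved beyond a constant factor, although each group still supplies $m$ i.i.d. observations. Our lower bounds exhibit two random populations whose expected malfare differs but whose samples have *exactly the same law*. They thus apply to the jackknife, the bootstrap, sample splitting, and any other correction.

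The link between bias and polynomial approximation is classical [Halmos, 1946], and is well understood for functions of one mean [Paninski, 2003, Jiao and Han, 2020]. For example, Bernstein's [1914] theorem on $|x|$ forces bias $\Omega(1/m)$ for a maximum. Newman and Shapiro [1964] approximate multivariate Lipschitz functions in Euclidean geometry, and Koltchinskii and Zhilova [2021] reduce the bias of smooth high-dimensional functionals. Our lower bounds use moment-matching priors, as do Lepski et al. [1999] and Cai and Low [2011]. Their observations are independent across coordinates, and theorem 3.4 shows that such instances cannot force bias above $O(\ln g/m)$ here. We know of no earlier lower bound above this order for unrestricted estimators.

We also borrow from complexity theory. The power-mean bound uses Sherstov's [2022] theorem on the approximate degree of DNF formulas. Our upper bounds imitate quantum mean estimation, whose output probabilities are polynomials [Beals et al., 2001], and where the corresponding rates are known up to logarithms [Cornelissen et al., 2022]. We remove those logarithms in our setting. Lower bounds for quantum algorithms do not in general apply to polynomials, so they do not give our lower bounds.

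**Contributions** Our results assume values in $[0,1]$, and are as follows.

1) We determine the order of the least worst-case bias for monotonic 1-Lipschitz aggregators under joint sampling, when $m\ge g$ or $m\le g^{1-\eta}$. In between, our bounds differ by a factor $O(\sqrt{\ln g})$.
2) For unweighted power-means under joint sampling, we show that the plug-in bias is optimal up to a factor $m^\eta$, provided $m\ge C_\eta$, $g\ge m^{C_\eta}$ and $p\ge C_\eta\ln m$. A similar bound follows for regret over a large finite class.
3) We determine the order of the least worst-case bias for monotonic 1-Lipschitz aggregators under fixed quotas, conditional sampling, and uniform mixture sampling, at every sample size.

All proofs are given in appendix A.

## 2 Estimation Framework and Objectives

Fix a model whose loss or utility on each of $g\ge2$ groups takes values in $[0,1]$. Let $\mu\in[0,1]^g$ be the vector of group means. The letters $c,C$ denote positive constants that may change between occurrences, and are absolute unless stated otherwise.

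### 2.1 Aggregator Functions

Let $\mathcal L_g$ be the class of nondecreasing functions $\mathrm M:[0,1]^g\to\mathbb R$ with $|\mathrm M(\mu)-\mathrm M(\mu')|\le\|\mu-\mu'\|_\infty$. For every probability vector $w$ and $p\ge1$, it contains the *power-mean malfare*
$$\mathrm M_p(\mu;w)=\Big(\sum_i w_i\mu_i^p\Big)^{1/p},$$
as well as the egalitarian malfare $\mathrm M_\infty(\mu)=\max_i\mu_i$. We omit $w$ when it is uniform.

The class also contains every *coalition malfare*
$$\mu\mapsto\max_{S\in\mathcal F}\frac1{|S|}\sum_{i\in S}\mu_i,$$
where $\mathcal F$ is a family of nonempty sets of groups. These functions are convex and homogeneous, but need not be symmetric.

### 2.2 Sampling Models and Least Bias

We use the sampling models of Cousins [2022], and distinguish two forms of conditional sampling.

1) *Joint sampling*: we observe $m$ i.i.d. vectors from an arbitrary law on $[0,1]^g$.
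2) *Fixed quotas*: we observe $m$ i.i.d. values from each group, independently across groups.
3) *Conditional sampling*: we draw at most $n$ fresh values in total, choosing their groups adaptively and possibly at random. The budget is a hard cap.
4) *Uniform mixture sampling*: we observe $n$ i.i.d. values, each from a uniformly random group whose identity is revealed.

The *least bias* of $\mathrm M$ in a model is
$$B(\mathrm M)=\inf_{\hat{\mathrm M}}\ \sup_{\text{instances}}\big|\mathbb E[\hat{\mathrm M}]-\mathrm M(\mu)\big|.$$
The estimator may depend on $\mathrm M$, use randomness, and take any real values, provided its expectation is finite. We write $B_{\rm joint}$, $B_{\rm quota}$, $B_{\rm cond}$ and $B_{\rm mix}$ for the four models. Conditional sampling can simulate a mixture, so $B_{\rm cond}\le B_{\rm mix}$.

## 3 Statistical Limits of Bias Correction

### 3.1 Joint Sampling

**Theorem 3.1** (Least Bias under Joint Sampling)**.** For all $g\ge2$ and $m\ge1$,
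$$c\min\left\{1,\sqrt{\frac{\ln(1+g/m)}{m}}\right\}\le\sup_{\mathrm M\in\mathcal L_g}B_{\rm joint}(\mathrm M)\le C\min\left\{1,\sqrt{\frac{\ln g}{m}},\frac{\sqrt g}{m}\right\}.$$
The lower bound holds for a coalition malfare that depends on $g$ and $m$.

When $m\le g^{1-\eta}$, the two sides agree within a factor $O(1/\sqrt\eta)$, and the plug-in estimator has optimal order. When $m\ge g$, both sides have order $\sqrt g/m$. Thus the worst-case bias falls well below $m^{-1/2}$ only once samples outnumber groups.

### 3.2 Power-Means and Regret

One might hope that the axiomatically justified power-means avoid this obstruction. For small $p$, their plug-in bias is indeed lower than the bound of Cousins [2022]. However, with many groups and at least logarithmic $p$, little can be gained beyond the plug-in estimator.

**Theorem 3.2** (Least Bias of Power-Mean Malfare)**.** Assume joint sampling, and let
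$$\varepsilon=\min\Big\{1,\ \frac pm,\ \sqrt{\frac{\ln g}{m}}\Big\}.$$

1) For all weights and all $p\in[1,\infty]$, the plug-in estimator has bias at most $\min\{\varepsilon,(p-1)/m\}$.
2) For every $\eta\in(0,1)$ there is a $C_\eta$ such that, with uniform weights, $m\ge C_\eta$, $g\ge m^{C_\eta}$ and $C_\eta\ln m\le p\le\infty$,
$$B_{\rm joint}(\mathrm M_p)\ge m^{-\eta}\varepsilon.$$

Item 1 is elementary, and rests on a moment inequality of a known kind [cf. Ahle, 2022]. Item 2 also has consequences when there is only one group. A labelled example reveals the losses of all hypotheses at once, so it is a joint sample over the hypothesis class.

**Corollary 3.3** (Optimal Risk and Regret)**.** Let $\eta\in(0,1)$, $m\ge C_\eta$ and $N\ge m^{C_\eta}$. Let $\mathcal H$ consist of the $N$ coordinate classifiers on $\{0,1\}^N$, with the 0-1 loss. From $m$ i.i.d. examples, every estimator of the optimal risk in $\mathcal H$, or of the regret of a fixed $h\in\mathcal H$, has worst-case bias at least $m^{-\eta}\min\{1,\sqrt{\ln N/m}\}$.

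The minimum training error has bias at most $\sqrt{\ln N/(2m)}$. In this regime, no correction for overfitting improves that worst-case guarantee by more than a factor $O(m^\eta)$.

### 3.3 Independent Samples

**Theorem 3.4** (Least Bias under Fixed Quotas)**.** For all $g\ge2$ and $m\ge1$,
$$\sup_{\mathrm M\in\mathcal L_g}B_{\rm quota}(\mathrm M)=\Theta\big(\min\{1,\ln g/m\}\big).$$

**Theorem 3.5** (Least Bias under a Shared Budget)**.** For all $g\ge2$ and $n\ge1$, both $\sup_{\mathrm M\in\mathcal L_g}B_{\rm cond}(\mathrm M)$ and $\sup_{\mathrm M\in\mathcal L_g}B_{\rm mix}(\mathrm M)$ are $\Theta(\min\{1,g/n\})$.

For egalitarian malfare with $g=\lceil m^{C_\eta}\rceil$ and large $m$, dependence alone therefore raises the least bias from $O_\eta(\ln m/m)$ to at least $m^{-1/2-\eta}$. The theorems also give a price for joint samples. When $m\ge g$, the worst-case bias from $m$ joint samples has the same order as that from $m\sqrt g$ conditional samples.

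## 4 Hard Instances and Low-Bias Estimators

### 4.1 Matched Priors

Call two priors $\Pi_0,\Pi_1$ on a bounded Euclidean set *$D$-matched* if they give the same expectation to every polynomial of degree less than $D$. The *gap* of a function $F$ is $\mathbb E_{\Pi_1}F-\mathbb E_{\Pi_0}F$.

Suppose instances are indexed by $z$, and every estimator's expectation is a polynomial in $z$ of degree less than $D$. Averaging its bias over two $D$-matched priors and subtracting gives
$$B(\mathrm M)\ge\tfrac12\,\operatorname{gap}\big(z\mapsto\mathrm M(\mu(z))\big).\tag{1}$$

The law of $g$ independent bits has degree $g$ in their means. With dependence, we can realize a whole Euclidean ball of means at degree two. The device resembles the passage from quantum amplitudes to probabilities.

**Lemma 4.1** (Quadratic Encoding)**.** Let $u_1,\dots,u_g$ lie in the Euclidean unit ball of $\mathbb R^k$. There are laws $P_\psi$, indexed by $\psi$ in that ball and supported on a common finite subset of $[0,1]^g$, whose probabilities are polynomials of degree at most two in $\psi$, and whose means are
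$$\mu_i=\frac12+\frac{\langle u_i,\psi\rangle}{\sqrt{2\pi}}.$$

On these instances, any estimator based on $m$ joint samples has expectation of degree at most $2m$.

The next lemma increases the matched degree while losing only a constant factor in the gap. It combines a code with dual block composition [Shi and Zhu, 2009, Sherstov, 2013].

**Lemma 4.2** (Amplification)**.** For every $\lambda\ge1$ there is a $c_\lambda\in(0,1]$ with the following property. Let $\pi_0,\pi_1$ be $D$-matched on $[-1,1]^n$. Let $f$ have gap $a>0$, and suppose that $f\ge0$ almost surely and $\mathbb Ef^2\le\lambda^2a^2$ under both priors. Then for every $k\ge1$ there are $(c_\lambda kD)$-matched priors on $([-1,1]^n)^k$, and a family $\mathcal T$ of subsets of $[k]$ of a common size $\ell\ge k/2$, such that
$$F(z)=\max_{T\in\mathcal T}\frac1\ell\sum_{j\in T}f(z_j)$$
has gap at least $a/8$.

**Lemma 4.3** (Two Starting Pairs)**.**

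1) For every integer $r\ge1$ there are $r$-matched priors on $[-1,1]$ under which $|z|$ has gap at least $c/r$, and $\mathbb Ez^2\le C/r^2$.
2) For every $\gamma>0$ there are $\kappa\ge2$ and $c'>0$ such that the following holds for all large $n$. There are $(c'n^{1/(1+\gamma)})$-matched priors on $\{\pm1\}^n$, and a set $\mathcal U$ of at most $(2n)^\kappa$ vectors with $\|u\|_1\le1$, such that $f(z)=\max_{u\in\mathcal U}\langle u,z\rangle$ lies in $[0,1]$ almost surely and has gap at least $1/\kappa$.

### 4.2 Polynomial Experiments

For upper bounds, we first replace each observed value by a random bit with that mean. A sample then has a law $P$ on a finite set $\Omega$. Every polynomial of degree at most $d$ in $P$ has an unbiased estimator from $d$ samples, since each monomial is the probability of a specified initial sequence.

A *degree-$d$ experiment* is a random output $Z$, with law depending on $P$, such that the probability of each event is a polynomial of degree at most $d$ in $P$. Post-processing preserves the degree bound, and degrees add when experiments are run independently.

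It may be impossible to generate $Z$ from $d$ samples. Nevertheless, $\mathbb E\,\mathrm M(Z)$ is a polynomial of degree at most $d$, so it is the expectation of an actual estimator. For $\mathrm M\in\mathcal L_g$, that estimator has bias at most $\mathbb E\|Z-\mu\|_\infty$. Its variance may be enormous, and we use it only to show that our lower bounds are sharp.

**Lemma 4.4** (Scalar Experiments)**.** Let $d\ge1$ be an integer.

1) For $Y:\Omega\to[0,1]$ and $t=\mathbb E_PY$, some degree-$d$ experiment has $Z\in[0,1]$ and $\mathbb E|Z-t|\le C(\sqrt t/d+1/d^2)$ for all $P$.
2) For $Y:\Omega\to\mathbb R$, some degree-$8d$ experiment has $\mathbb E|Z-\mathbb E_PY|\le C(1+\mathbb E_PY^4)/d$ for all $P$.

**Lemma 4.5** (Vector Experiments)**.** Let $V:\Omega\to\mathbb R^g$ satisfy $\|V\|_2\le\Lambda$ everywhere, with $\Lambda\ge1$. For every integer $d\ge1$, some degree-$d$ experiment has $Z\in[0,1]^g$ and
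$$\mathbb E\|Z-\mu\|_\infty\le C\Lambda/d\quad\text{whenever }\mu=\mathbb E_PV\in[0,1]^g.$$

Lemma 4.4 is a polynomial version of amplitude estimation [Brassard et al., 2002] and of Heinrich's [2002] decomposition by magnitude. Lemma 4.5 adapts the Fourier method of Jordan [2005] and Cornelissen et al. [2022], with a repetition schedule like that of Higgins et al. [2009]. A compactly supported window avoids the union bound over groups. Buhrman et al. [2007] obtain a related logarithmic saving for noisy Boolean inputs.

## 5 Conclusion

A union bound gives the same plug-in guarantee whether or not groups are dependent, but the scope for bias correction differs sharply between these cases. Independent samples allow a quadratic improvement. Joint samples allow only a constant-factor improvement in the worst case when $m\le g^{1-\eta}$.

We leave three gaps. Theorem 3.1 can be loose by a factor $O(\sqrt{\ln g})$ when $g^{1-o(1)}\le m<g$. Theorem 3.2 loses a factor $m^\eta$. Its lower bound also does not cover constant $p$, or fewer than $m^{C_\eta}$ groups.

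## A Proof Appendix

We use the Jackson kernel, a normalized square of a Fejér kernel [DeVore and Lorentz, 1993, chapter 7]. For each integer $d\ge1$, it gives an even probability density $J_d$ on $[-\pi,\pi]$. This density is a trigonometric polynomial of degree at most $d$ with nonnegative Fourier coefficients, and it satisfies $J_d(0)\ge cd$ and $\int\theta^2J_d(\theta)\,d\theta\le C/d^2$.

### A.1 Matched Priors

*Proof of lemma 4.1.* Draw $x\in\mathbb R^k$ with density
$$\tfrac12\big[(1+\langle\psi,x\rangle)^2+1-\|\psi\|_2^2\big]$$
relative to the standard Gaussian measure. This expression is nonnegative, integrates to one, and is quadratic in $\psi$. Its odd part in $x$ is $\langle\psi,x\rangle$.

Give group $i$ the value $\frac12(1+\|u_i\|_2\operatorname{sgn}\langle u_i,x\rangle)$. The formula for the means follows because, for standard Gaussian $x$,
$$\mathbb E\big[\|u\|_2\operatorname{sgn}\langle u,x\rangle\,\langle\psi,x\rangle\big]=\sqrt{2/\pi}\,\langle u,\psi\rangle.\qquad\square$$

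*Proof of lemma 4.2.* Put $\rho=(128\lambda^2)^{-2}$ and $\ell=\lceil k/2\rceil$. First suppose $k\ge k_0$, for a sufficiently large $k_0=k_0(\lambda)$.

By Hoeffding's inequality for sampling without replacement, two random $\ell$-subsets of $[k]$ share more than $3\ell/4$ elements with probability at most $e^{-k/64}$. A union bound gives a family $\mathcal C$ of $\lfloor e^{\rho k}\rfloor$ such subsets with all pairwise intersections at most $3\ell/4$.

Choose $c_\lambda\le1/k_0$ with $c_\lambda\ln(e/c_\lambda)\le\rho/2$. The multilinear polynomials of degree at most $c_\lambda k$ in $k$ variables form a space of dimension at most $e^{\rho k/2}<|\mathcal C|$. Hence some nonzero signed measure on the indicator vectors of $\mathcal C$ annihilates them all. Its total mass is zero, so after scaling it equals $\nu_1-\nu_0$, for probability measures with disjoint supports.

Let $\mathcal T$ be the support of $\nu_1$. To draw from $\Pi_\sigma$, first draw $T\sim\nu_\sigma$. Then independently draw $z_j\sim\pi_1$ for $j\in T$ and $z_j\sim\pi_0$ for $j\notin T$.

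In a monomial of degree below $c_\lambda kD$, fewer than $c_\lambda k$ blocks have degree at least $D$. Its expectation given $T$ therefore depends on fewer than $c_\lambda k$ coordinates of the indicator of $T$. This shows that the priors are matched.

Under $\Pi_1$, we have $\mathbb EF\ge\mathbb E_{\pi_1}f$. Under $\Pi_0$, condition on $T$, which lies outside $\mathcal T$. By the intersection bound, each average in the definition of $F$ has mean at most $\mathbb E_{\pi_1}f-a/4$.

Take $\tau=8\lambda^2a$, and use $f\le\min\{f,\tau\}+f^2/(4\tau)$. Apply Hoeffding's maximal inequality to the first term, and sum the second over all $k$ blocks. This gives
$$\mathbb E_{\Pi_0}F\le\mathbb E_{\pi_1}f-\frac a4+\tau\sqrt{\frac{\rho k}{2\ell}}+\frac k\ell\cdot\frac{\lambda^2a^2}{4\tau}\le\mathbb E_{\pi_1}f-\frac a8.$$

For $k<k_0$, take $\mathcal T=\{[k]\}$ and $\Pi_\sigma=\pi_\sigma^{\otimes k}$. These priors are $D$-matched, the gap is $a$, and $c_\lambda k\le1$. $\square$

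*Proof of lemma 4.3.* For item 1, let $z=\sin(\theta/2)$, where $\theta$ has density $J_r(\theta)(1-\cos2r\theta)$ under $\pi_1$ and $J_r(\theta)(1+\cos2r\theta)$ under $\pi_0$. Both densities integrate to one, and both give $\mathbb Ez^2\le C/r^2$. Odd moments vanish. Since $z^{2j}$ is a trigonometric polynomial of degree $j$, its expectations agree for $j<r$.

Write $J_r(\theta)=\sum_{|j|\le r}b_je^{ij\theta}$. The $j$th Fourier coefficient of $|\sin(\theta/2)|$ is $-2/(\pi(4j^2-1))$. The gap of $|z|$ is therefore
$$8\sum_{|j|\le r}\frac{b_j}{4(2r+j)^2-1}\ge\frac{2J_r(0)}{9r^2}\ge\frac cr.$$

For item 2, we use the following theorem of Sherstov [2022]. *For every $\delta>0$, there are $n$-variable DNF formulas of width bounded in terms of $\delta$ alone, such that every real polynomial approximating the formula within $1/3$ on the Boolean cube has degree $\Omega_\delta(n^{1-\delta})$.*

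Take $1-\delta=1/(1+\gamma)$. Let $\phi:\{\pm1\}^{n-1}\to\{0,1\}$ be such a formula, with width at most an integer $\kappa\ge2$. Linear programming duality gives a signed measure of $\ell_1$ norm one that annihilates polynomials of degree below $c'n^{1/(1+\gamma)}$ and has inner product above $1/3$ with $\phi$. Twice its positive and negative parts are matched priors under which $\phi$ has gap above $2/3$ [cf. Bogdanov et al., 2016].

Append a coordinate $z_n=1$. For each term of $\phi$, put in $\mathcal U$ the average of the signed basis vectors of its literals. The inner product of this vector with $z$ is 1 if the term is satisfied, and at most $1-2/\kappa$ otherwise. Also include $(1-2/\kappa)e_n$. Then $f=1-2/\kappa+(2/\kappa)\phi$, which has the required range and gap. $\square$

### A.2 Polynomial Experiments

Polynomials of bounded degree in $P$ form a finite-dimensional space. Each is thus a fixed linear combination, with polynomial coefficients, of its values at finitely many points. This justifies integrating the polynomial families below.

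*Proof of lemma 4.4.* For item 1, write $t=(1-\cos\theta)/2$. Draw $U\sim J_d$ and output $Z=(1-\cos(\theta+U))/2$.

The angle $\arccos(1-2Z)$ has density $J_d(\alpha-\theta)+J_d(\alpha+\theta)$ at $\alpha\in[0,\pi]$. This is an even trigonometric polynomial in $\theta$ of degree at most $d$. It is therefore a polynomial of degree at most $d$ in $t$, and so in $P$. Taylor's theorem gives $|Z-t|\le\sqrt t\,|U|+U^2/4$, which proves the error bound.

For item 2, treat the positive and negative parts of $Y$ separately, so assume $Y\ge0$. Put $Q=1+\mathbb E_PY^4$ and $L=\lfloor\log_{16}d\rfloor$. Define
$$Y_0=Y\mathbf 1\{Y\le1\},\qquad Y_j=Y\mathbf 1\{4^{j-1}<Y\le4^j\}\quad(1\le j\le L).$$
Markov's inequality gives $\mathbb E_P[Y_j/4^j]\le256^{1-j}Q$.

Apply item 1 to $Y_j/4^j$ at degree $\lceil d2^{-j}\rceil$, multiply the output by $4^j$, and sum over $j$. The total degree is at most $4d$. The expected error, including the omitted tail, is at most
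$$C\sum_{j=0}^L\Big(\frac{\sqrt Q\,2^{-j}}d+\frac{16^j}{d^2}\Big)+Q\,64^{-L}\le\frac{CQ}d.\qquad\square$$

*Proof of lemma 4.5.* We first obtain constant success probability. Fix a smooth even function $\varphi$, supported in $[-1,1]$, with $\|\varphi\|_2=1$. Let $\Phi=\varphi^{\otimes g}$, and let $\xi$ have density $|\hat\Phi|^2$, where the Fourier transform is unitary. The coordinates of $\xi$ are i.i.d. and symmetric with finite fourth moment, so $\mathbb E_\xi\langle\xi,V\rangle^4\le C\Lambda^4$.

For each $\xi$, apply lemma 4.4 item 2 to $\langle\xi,V\rangle/\Lambda$ and rescale. This gives degree-$8d$ experiments $Z_\xi$ with
$$\mathbb E_\xi\mathbb E|Z_\xi-\langle\xi,\mu\rangle|\le\beta:=C\Lambda/d.$$

Put $s=512\beta$ and $H_P(\xi)=\mathbb E\,e^{-iZ_\xi/s}$. Let $A_P$ be the inverse Fourier transform of $\hat\Phi H_P$. Since $|H_P|\le1$, the measure $|A_P(y)|^2dy$ has mass at most one. Place the missing mass at zero, draw $y$ from the result, and output $sy$. This experiment has degree at most $16d$.

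By Plancherel's theorem,
$$\|A_P-\Phi(\cdot-\mu/s)\|_2^2=\mathbb E_\xi\big|H_P(\xi)-e^{-i\langle\xi,\mu\rangle/s}\big|^2\le\frac{2\beta}s=\frac1{256}.$$
The translate of $\Phi$ has norm one and is supported on $\mu/s+[-1,1]^g$. Hence $\|sy-\mu\|_\infty\le s$ with probability at least $(15/16)^2>7/8$.

Consequently, for some $\Lambda'=C\Lambda\ge16$ and every $d\ge1$, a degree-$d$ experiment has error at most $\Lambda'/d$ with probability at least $7/8$. For $d<16$, a constant output suffices.

We now control the expected error. Let $d=2^L$ and $r_j=2^j\Lambda'/d$. For $0\le j\le L$, run $4(j+1)$ independent copies at degree $d2^{-j}$. The total degree is at most $16d$.

Let $E_j$ be the set of points within $r_j$, in maximum norm, of more than half the outputs at level $j$. Then $E_j$ has diameter at most $2r_j$, and
$$\mathbb P(\mu\notin E_j)\le2^{4(j+1)}8^{-2(j+1)}=4^{-(j+1)}.$$
Put $E_{L+1}=[0,1]^g$. Take the least $j$ for which $\bigcap_{j'\ge j}E_{j'}$ is nonempty, and output the lexicographically least point of that intersection.

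Let $j_0$ be the least index such that $\mu\in E_j$ for all $j\ge j_0$. Both $\mu$ and the output lie in $E_{j_0}$, and $\mathbb P(j_0=j)\le4^{-j}$. The expected error is thus at most $\sum_j2r_j4^{-j}\le4\Lambda'/d$. Rounding the available degree down to the form $16\cdot2^L$, or using a constant output if it is below 16, completes the proof. $\square$

### A.3 Joint Sampling

*Proof of theorem 3.1.* The plug-in bias is at most 1. By Hoeffding's maximal inequality, which needs no independence between groups, it is also at most
$$\mathbb E\|\hat\mu-\mu\|_\infty\le\sqrt{\ln(2g)/(2m)}\le\sqrt{\ln g/m}.\tag{2}$$
The remaining upper bound follows from lemma 4.5, with $V$ the rounded sample and $\Lambda=\sqrt g$.

For the lower bound, fix an absolute $\lambda\ge1$ that is valid for the pairs in lemma 4.3 item 1. Put $c_0=c_\lambda$ and $A=64/c_0^2$. Groups not used below have constant values and belong to no coalition.

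*Case $g\le Am$.* Let $k=\lfloor g/2\rfloor$ and $r=\lceil3m/(c_0k)\rceil\le Cm/g$. Amplifying lemma 4.3 item 1 gives $3m$-matched priors on $[-1,1]^k$ under which
$$F(z)=\max_{T\in\mathcal T}\frac1\ell\sum_{j\in T}|z_j|$$
has gap at least $c/r$.

Apply lemma 4.1 with $\psi=z/\sqrt k$ and one group for each vector $\pm e_j$. Form a coalition for each $T\in\mathcal T$ and each choice of one sign for every $j\in T$. The coalition malfare equals $1/2+F(z)/\sqrt{2\pi k}$. By (1), its least bias is at least $c/(r\sqrt k)\ge c\sqrt g/m$. This suffices because $\ln(1+g/m)\le g/m$.

*Case $g>Am$.* Put
$$k_1=\lceil3m/c_0\rceil,\qquad t=\min\Big\{k_1,\Big\lfloor\log_2\frac g{2k_1}\Big\rfloor\Big\},\qquad k=t\lceil k_1/t\rceil.$$
Since $g/(2k_1)\ge\sqrt{g/m}\ge8$, we have $t\ge c\min\{m,\ln(1+g/m)\}$ and $k_1\le k\le2k_1$.

Apply lemma 4.2 to the point masses at 0 and 1, with $D=1$ and $f(z)=z$. The resulting priors are $3m$-matched, and $F$ has gap at least $1/8$.

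Partition $[k]$ into blocks of size $t$. For each block and each subset $S$ of it, create a group with vector $\mathbf 1_S/\sqrt t$. This uses $(k/t)2^t\le g$ groups. Apply lemma 4.1 with $\psi=z/\sqrt k$.

For each $T\in\mathcal T$, form the coalition that takes from each block the group indexed by that block's intersection with $T$. The coalition malfare equals
$$\frac12+\frac\ell k\sqrt{\frac t{2\pi k}}\,F(z).$$
Equation (1) gives least bias at least $c\sqrt{t/m}$, as required. $\square$

*Proof of theorem 3.2.* For item 1, the bias is nonnegative by convexity, is at most 1, and obeys (2). It remains to prove the bound $(p-1)/m$ for $1<p<\infty$.

Let $S=\sum_{j=1}^mX_j$ be the sum of one group's observations, and put $x=(\mathbb ES^p)^{1/p}$. Independence within the group gives
$$x^p=\sum_j\mathbb E[X_jS^{p-1}]\le\sum_j\mathbb E[X_j]\,\mathbb E(S-X_j+1)^{p-1}\le\mathbb E[S]\,(x+1)^{p-1}.$$
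The weighted AM–GM inequality yields $x\le\mathbb E[S]/p+(1-1/p)(x+1)$, so $x\le\mathbb E[S]+p-1$. By the inequalities of Jensen and Minkowski,
$$\mathbb E\,\mathrm M_p(\hat\mu;w)\le\Big(\sum_iw_i\mathbb E\hat\mu_i^p\Big)^{1/p}\le\mathrm M_p(\mu;w)+\frac{p-1}m.$$

For item 2, constants may depend on $\eta$, and $m$ is sufficiently large. We use lemma 4.3 item 2 with $\gamma=\eta/4$.

We construct $G\le g$ types of groups, and copy them as evenly as possible among the $g$ groups. Each type then has total weight at least $1/(2G)$. Hence $\mathrm M_p\ge(2G)^{-1/p}\mathrm M_\infty$, and
$$0\le\mathrm M_\infty(\mu)-\mathrm M_p(\mu)\le\frac{\ln(2G)}p\,\mathrm M_\infty(\mu).\tag{3}$$

*Case $\varepsilon<m^{-1/2+\eta/2}$.* Choose $n_0=\lceil Cm^{1+\gamma}\rceil\ge m$ so that the priors of lemma 4.3 are $3m$-matched for all $n\ge n_0$. For a small constant $c_1$, put
$$K=\min\{n_0,\lfloor(c_1p/\ln m)^2\rfloor\},\qquad q=\lceil n_0/K\rceil,\qquad n=qK\le2n_0.$$
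The assumption on $p$ ensures $K\ge1$.

Divide the coordinates of $z\in\{\pm1\}^n$ into $q$ cells of size $K$. To generate a sample, choose a uniformly random cell. Apply lemma 4.1 within it, taking $\psi$ to be its coordinates divided by $\sqrt K$, and using the vectors $\pm e_j$. Call the resulting values $X_{j,\pm}$, and set $X_{j,\pm}=0$ outside the chosen cell. The law of these values is quadratic in $z$.

For each $u\in\mathcal U$, create a type with value
$$\sum_{j:u_j\ne0}|u_j|X_{j,\operatorname{sgn}u_j}+\frac{1-\|u\|_1}{2q}\in[0,1].$$
Its mean is
$$\frac1q\Big(\frac12+\frac{\langle u,z\rangle}{\sqrt{2\pi K}}\Big)\le\frac1q.$$
There are $G\le(4n_0)^\kappa\le g$ types, provided $C_\eta$ is large enough.

The gap of $\mathrm M_\infty$ is at least $1/(\kappa q\sqrt{2\pi K})$. Since $\ln(2G)\le C\ln m$, a small enough $c_1$ makes the error in (3) at most half this lower bound. By (1),
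$$B_{\rm joint}(\mathrm M_p)\ge\frac{c\sqrt K}n\ge\frac{c\min\{p/m,m^{-1/2}\}}{m^\gamma\ln m}\ge\frac{c\,\varepsilon}{m^{3\eta/4}\ln m}\ge m^{-\eta}\varepsilon.$$

*Case $\varepsilon\ge m^{-1/2+\eta/2}$.* Put $k=\lceil\varepsilon^2m^{1-\eta}\rceil$, so that $k\le2\varepsilon^2m^{1-\eta}$. Let $n=\lceil C(m/k)^{1+\gamma}\rceil$. Then $n$ tends to infinity with $m$, and $n\le Cm^{1+\gamma}/k$.

Apply lemma 4.2 with $\lambda=\kappa$ to the priors of lemma 4.3 item 2. If the constant in $n$ is large enough, the resulting priors on $[-1,1]^{nk}$ are $3m$-matched. The gap of $F$ is at least $1/(8\kappa)$.

Create a type for every $T\in\mathcal T$ and every choice of $u_j\in\mathcal U$ for $j\in T$. Its vector has block $u_j/\sqrt\ell$ at each $j\in T$ and is zero elsewhere, so its Euclidean norm is at most one. Lemma 4.1 with $\psi=z/\sqrt{nk}$ gives
$$\mathrm M_\infty(\mu)=\frac12+\sqrt{\frac\ell{2\pi nk}}\,F(z),$$
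whose gap is at least $c/\sqrt n$.

The number of types is at most $2^k(2n)^{\kappa k}$. Since $\varepsilon^2m\le\ln g$,
$$\ln(2G)\le Ck\ln m\le Cm^{-\eta}\ln m\,\ln g\le\ln g.$$
Thus there are enough groups. Since $\varepsilon m\le p$,
$$\frac{\sqrt n\,\ln(2G)}p\le\frac{C\sqrt{km}\,m^{\gamma/2}\ln m}p\le Cm^{-3\eta/8}\ln m.$$
For large $m$, the error in (3) is therefore at most half the gap. Equation (1) now gives
$$B_{\rm joint}(\mathrm M_p)\ge c/\sqrt n\ge c\,\varepsilon m^{-5\eta/8}\ge m^{-\eta}\varepsilon.\qquad\square$$

*Proof of corollary 3.3.* Round joint samples on $N$ groups to bits, and attach the label 1. The $i$th classifier has risk $1-\mu_i$, so the optimal risk is $1-\mathrm M_\infty(\mu)$. Apply theorem 3.2 with $p=\infty$. For regret, subtracting an estimate of the regret of $h$ from the empirical risk of $h$ gives an estimate of the optimal risk with the same absolute bias. $\square$

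### A.4 Independent Samples

*Proof of theorem 3.5.* A rounded mixture sample is a pair $(I,X)$ with $I$ uniform on $[g]$. The vector $V=gXe_I$ has mean $\mu$ and Euclidean norm at most $g$. Lemma 4.5 gives bias at most $Cg/n$, and a constant estimator gives bias at most 1.

For the lower bound, let $k=\lfloor g/2\rfloor$ and $r=\lceil2n/(c_0k)\rceil\le C(1+n/g)$. Use the amplified priors and coalitions from the first case of theorem 3.1, now with Bernoulli groups of means $(1\pm z_j)/2$. The priors are $2n$-matched, and the malfare is $(1+F(z))/2$.

Under any sampling rule, the probability of a transcript is a factor independent of $z$ times at most $n$ affine functions of $z$. Every estimator's expectation therefore has degree at most $n$. Equation (1) gives $B_{\rm cond}\ge c/r\ge c\min\{1,g/n\}$. $\square$

*Proof of theorem 3.4.* For the upper bound, let $b=2\lceil\log_2g\rceil+5$. The claim is trivial if $m<b$. Otherwise, for each group take the median of $b$ copies of lemma 4.4 item 1, each of degree $d=\lfloor m/b\rfloor$.

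Each copy has expected error at most $C_0/d$, for an absolute $C_0$. For $s\ge2$, Markov's inequality and a union bound give
$$\mathbb P\big(\|Z-\mu\|_\infty>4C_0s/d\big)\le g\,2^b(4s)^{-b/2}\le s^{-2}.$$
Thus $\mathbb E\|Z-\mu\|_\infty\le C\ln g/m$. The polynomial $\mathbb E\,\mathrm M(Z)$ has degree at most $m$ in each $\mu_i$, so products of rounded observations estimate it without bias.

For the lower bound, theorem 3.5 with $n=mg$ gives $c/m$, which suffices for bounded $g$. For larger $g$, put
$$r=\min\Big\{12m,\Big\lfloor\frac{\ln(g/4)}{2\ln17}\Big\rfloor\Big\}\ge2,\qquad\zeta=17^{-r},\qquad\rho=\frac r{24m},\qquad R=\sin\rho.$$
We claim that some $(m+1)$-matched priors on $[-1,1]$ satisfy
$$\pi_1(z\ge R)-\pi_0(z>-R)\ge\zeta.\tag{4}$$

The left side is affine and upper semicontinuous in the pair of priors. By Sion's minimax theorem, its maximum over matched pairs equals
$$\inf_{\deg Q\le m}\Big[\sup_z\big(\mathbf 1\{z\ge R\}-Q(z)\big)+\sup_z\big(Q(z)-\mathbf 1\{z>-R\}\big)\Big].$$
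If (4) fails, then after adding a constant, some $Q$ of degree at most $m$ satisfies
$$\mathbf 1\{z\ge R\}\le Q(z)\le\mathbf 1\{z>-R\}+\zeta\quad\text{on }[-1,1].$$

The trigonometric polynomial $Q(\sin\theta)$ is bounded by 2, so Bernstein's inequality bounds its $r$th derivative by $2m^r$. Interpolate it at $r$ equally spaced nodes spanning $[-2\rho,-\rho]$, where its values lie in $[0,\zeta]$. At $\theta=\rho$, the absolute Lagrange coefficients sum to at most
$$\frac{(6(r-1))^{r-1}}{(r-1)!}\le17^{r-1}.$$
The interpolation remainder is at most $2(3m\rho)^r/r!\le2(e/8)^r\le1/4$. Hence $1\le Q(R)\le1/17+1/4$, a contradiction. This proves (4).

Now draw $z\sim\pi_\sigma^{\otimes g}$, and give group $i$ a Bernoulli law with mean $(1+z_i)/2$. The data have the same law for $\sigma=0$ and $\sigma=1$, because their likelihood has degree at most $m$ in each $z_i$.

Let $j=\lceil g(\pi_0(z>-R)+\zeta/2)\rceil$. Define $\mathrm M(\mu)$ to be the $j$th largest mean, clipped to $[(1-R)/2,(1+R)/2]$. This function belongs to $\mathcal L_g$.

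By Hoeffding's inequality, $\mathrm M$ equals the upper endpoint when $\sigma=1$ and the lower endpoint when $\sigma=0$, each except with probability at most $e^{-g\zeta^2/2}\le e^{-2}$. Its gap is therefore at least $R(1-2e^{-2})$. Since the data have the same law under both priors, every estimator has worst-case bias at least half this amount, which is at least $c\min\{1,\ln g/m\}$. $\square$
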